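# What Is a Resource Schedule Worth? Minimax Optimal Elastic Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In elastic distributed training, a scheduler decides how many gradients can be computed in each round. Current methods scale the learning rate with the mini-batch size and smooth each change to protect the momentum state. We determine how much the best possible optimizer can extract from a given schedule. For smooth non-convex losses and **every** schedule, we find the minimax error up to universal constants. It is governed by a discrete 1/2-dimensional Hausdorff content of the synchronization points. One algorithm, which keeps momentum at many time scales, attains this error after every round without knowing the future schedule or the horizon. The matching lower bound covers all randomized algorithms, even those that know the schedule in advance.

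When individual losses are smooth in mean square, the order of the mini-batch sizes matters polynomially. One schedule computes a single gradient in half of its $T$ rounds and still permits the rate $1/T$ of exact gradient descent. The same sizes in sorted order permit only $T^{-4/5}$.

## 1. Introduction

Shared clusters and preemptible cloud machines make the resources of a training job change while it runs. Lin et al. [9] call this setting *elastic distributed training*. It raises two questions. How should an optimizer react when machines come and go? How much is lost because it cannot foresee the changes?

There are two standard reactions. One fixes the mini-batch size and redistributes the work. The other lets the mini-batch size follow the number of machines and scales the learning rate linearly [7].

Lin et al. show that linear scaling minimizes a convergence bound for SGD among power-law scaling rules. They also observe that the momentum state carries noise from earlier mini-batches, and they propose a gradual learning rate adjustment. Their theorem does not cover momentum, its learning rate depends on the whole future schedule, and it has no matching lower bound.

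In this paper we answer both questions up to constant factors. Linear scaling credits each round according to its own size. We show that the true value of a schedule is not a sum over rounds. A burst of machines can remove noise from the momentum state, and this lets later rounds make progress with very few machines. Using this effect fully requires repairing the momentum at all time scales at once.

Our contributions are:

1. An explicit quantity $N^*$, the *effective number of steps* of a schedule, which determines the minimax error with no logarithmic gap.
2. An algorithm, *Multiscale SGD*, which is optimal for all schedules and horizons simultaneously. The schedule affects when its iterates are produced, but not what they are.
3. A lower bound for each individual schedule, valid for all randomized algorithms.
4. A sharp bound on the effect of reordering a schedule, and a polynomial separation from every method with a preset sequence of boundedly many mini-batch sizes.

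## 2. Background

### 2.1. Mini-batch SGD with Momentum

We minimize $L(w)=\frac1{|X|}\sum_{x\in X}l(w,x)$ over $w\in\mathbb R^d$, starting from $w_0=0$. The dimension $d$ and the finite dataset $X$ are arbitrary. Write $\xi(w,x)=\nabla l(w,x)-\nabla L(w)$ for the gradient noise, and $\mathbb E_x$ for the average over $X$.

**Assumption 1.** The gradient $\nabla L$ is $C$-Lipschitz, $L(w_0)-\inf L\le\Delta$, and for all $w,w'$,
$$\mathbb E_x\|\xi(w,x)\|^2\le\sigma^2,\qquad \mathbb E_x\|\xi(w,x)-\xi(w',x)\|^2\le\delta^2\|w-w'\|^2 .$$

Here $C,\Delta>0$, $\sigma\ge0$ and $0<\delta\le\infty$. The value $\delta=\infty$ drops the last condition and gives the setting of [9]. If every $l(\cdot,x)$ is $C$-smooth, one can take $\delta=C$. We use the abbreviations
$$\nu=\frac{\sigma^2}{C\Delta},\qquad \beta=\frac{\delta^2}{C^2}.$$

A momentum method updates $w_{i+1}=w_i-\eta u_i$, where $u_i$ combines present and past gradients. Variance-reduced momentum [3, 12] also evaluates the same example at several iterates, to correct for the movement of the parameters.

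### 2.2. Data Parallel Distributed Training

Training proceeds in synchronous rounds. A *schedule* is a sequence of positive integers $k_1,\dots,k_T$. In round $t$, the algorithm chooses up to $k_t$ pairs $(w,x)$. At the end of the round it receives $l(w,x)$ and $\nabla l(w,x)$ for each pair. Its choices may depend on all earlier answers and on random bits.

After round $T$ the algorithm outputs a point $\hat w$. Its *error* is $\mathbb E\|\nabla L(\hat w)\|^2$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

## 3. Methods

We first define the value of a schedule and then describe the algorithm that attains it.

### 3.1. The Effective Number of Steps

For an interval of rounds $J=\{s,\dots,t\}$, set
$$B(J)=k_s+\dots+k_{t-1},\qquad \operatorname{cost}(J)=1+\sqrt{B(J)/\beta}.$$
The last round is omitted because its answers cannot influence any query in $J$. A single round has $B(J)=0$ and cost $1$.

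For an integer $N\ge1$, call $J$ *admissible* if $B(J)\le\nu N$. Define
$$W_N=\min\Big\{1+\sum_{j=2}^r\operatorname{cost}(J_j)\Big\},\qquad N^*=\max\{N\ge1: W_N\ge N\}. \tag{1}$$
The minimum is over all partitions of $\{1,\dots,T\}$ into consecutive admissible intervals $J_1,\dots,J_r$. Since $1\le W_N\le T$, we have $1\le N^*\le T$.

This definition has a geometric meaning. Mark each round on the real line at the number of evaluations that precede it. Then $B(J)$ is the diameter of the marks in $J$. Thus $W_N$ covers the marks by short intervals and charges the square root of each diameter. It is a discrete 1/2-dimensional Hausdorff content.

### 3.2. Multiscale SGD

**Stages.** The algorithm runs stages of length $M=1,2,4,\dots$. Each stage restarts from $w_0$ and performs
$$w_{i+1}=w_i-\eta u_i\quad(0\le i<M),\qquad \eta=\frac1{128\,C}.$$
Within a stage, let $n=1+\lfloor\nu M\rfloor$. Let $q\in\{1,2,4,\dots\}$ be minimal with $\beta q^2\ge n$. A *block* of length $D\in\{1,2,4,\dots\}$ is an integer interval $[a,a+D)$ with $D\mid a$.

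**Delayed Extrapolation.** For a sequence $G=(G_i)$, with $G_i=G_0$ when $i<0$, define
$$a=a_D(i)=D\Big\lfloor\frac{i+1}D\Big\rfloor-D,\qquad (P_DG)_i=G_a+\frac{i-a}D\,(G_a-G_{a-D}).$$
This predicts $G_i$ from values that are about $D$ steps old. Note that $P_1G=G$. With $R_D=P_D-P_{2D}$, we obtain
$$G_i=(P_qG)_i+\sum_{D<q}(R_DG)_i. \tag{2}$$

**Momentum Compensation.** We apply (2) to $G_i=\nabla l(w_i,x)$ and estimate each term on its own mini-batch. Every block $[a,a+D)\subseteq[0,M)$ with $D\le q$ carries a *task*, which serves all $i$ with $a_D(i)=a$.

- If $D<q$, the task averages $(R_DG)_i$ over $\lceil\beta D^2\rceil$ examples.
- If $D=q$, the task averages $(P_qG)_i$ over $n$ examples.

When $a_D(i)<0$, we have $(R_DG)_i=0$ and $(P_DG)_i=G_0$. For these early terms, each stage has one *start-up task*, which averages $\nabla l(w_0,x)$ over $n$ examples.

All examples are drawn independently and uniformly from $X$. The momentum $u_i$ is the sum of the estimates of the terms in (2).

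The task of $[a,a+D)$ evaluates each of its examples at no more than four iterates, all with index at most $a$. It can start once $w_a$ is known, and it is first needed for $u_{a+D-1}$. Expensive tasks therefore have a long time in which to wait for machines.

**Elastic Execution.** Number the steps globally, so that update $i$ of the stage of length $M$ is step $M+i$. Step $0$ does nothing. Shift the blocks of this stage by $M$, and attach its start-up task to the block $[0,M)$. Every block of global steps now carries at most one task.

> **Algorithm 1: Multiscale SGD**
>
> **Require:** $C,\Delta,\sigma,\delta$. Set $s\leftarrow0$ and $\hat w\leftarrow w_0$.
>
> **For** each round $t=1,2,\dots$:
>
> 1. Assign the $k_t$ evaluations to unfinished tasks whose blocks contain $s$, shortest block first.
> 2. If every task whose block has last element $s$ is now finished, perform step $s$ and increase $s$ by one.
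> 3. If this completes a stage, let $\hat w$ be a uniformly random one of its iterates $w_0,\dots,w_{M-1}$.

## 4. Related Work

### 4.1. Training with Changing Resources

Linear scaling [7] stops paying off at a critical mini-batch size [11]. Several works choose a mini-batch schedule for SGD [13, 17]. In elastic training [9], the schedule is imposed from outside. Our protocol is a layered case of the graph oracle model [18].

The closest result is by Tyurin [15]. He determines the optimal time under bounded variance and arbitrary time-varying worker speeds, for zero-respecting algorithms. The formula that we obtain for $\delta=\infty$ is essentially his.

With variance reduction, Freya PAGE [16] is optimal for finite sums with fixed worker speeds and at most $\sqrt{|X|}$ workers. Rennala MVR [14] has guarantees under time-varying speeds. To our knowledge, matching bounds for arbitrary schedules were not known when $\delta<\infty$.

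### 4.2. Variance Reduction and Lower Bounds

SARAH, SPIDER, STORM and PAGE [12, 5, 3, 8] estimate differences of gradients. Nested reference points were introduced in SNVRG [19], and (2) follows the principle of multilevel Monte Carlo [6].

We add two ingredients. The delays make the computation elastic. Linear extrapolation keeps the total noise from growing with the number of scales, through a discrete form of a classical square-function estimate (see [4]). The execution rule is earliest-deadline-first scheduling [10].

Our lower bound uses the chains, random rotations and soft projections of [2, 1], and the splitting of coordinates among examples from [5]. The new feature is that each link of the chain has its own width and length, fitted to one interval of the schedule.

## 5. Theoretical Results

### 5.1. The Minimax Error of Every Schedule

**Theorem 2.** There are universal constants $c_1,c_2>0$ such that the following holds for all $C,\Delta,\sigma,\delta$ and every schedule $k_1,\dots,k_T$.

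(a) On every problem satisfying Assumption 1, the output of Algorithm 1 after round $T$ satisfies
$$\mathbb E\|\nabla L(\hat w)\|^2\le c_2\,\frac{C\Delta}{N^*}.$$

(b) For every randomized algorithm, even one that knows the schedule, some problem satisfying Assumption 1 has
$$\mathbb E\|\nabla L(\hat w)\|^2\ge c_1\,\frac{C\Delta}{N^*}.$$

Part (a) is proved in Appendix A and part (b) in Appendix B.

**Remark 1.** A schedule is worth $N^*$ steps of exact gradient descent. Knowing the future schedule or the horizon improves the minimax error by at most a constant factor.

**Remark 2.** Fix the examples of all tasks in advance. The iterates of Algorithm 1 are then identical under all schedules. Optimal use of elastic resources is therefore compatible with exactly reproducing a static run.

### 5.2. Comparison with Baseline Approaches

In this subsection we take $C=\Delta=\sigma=1$. Linear scaling, capped at mini-batch size $b$, credits a schedule with
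$$V(b)=\sum_{t=1}^T\min\{1,k_t/b\}$$
steps. This count does not depend on the order of the rounds.

**Corollary 3 (Linear scaling).**

(a) If $\delta=\infty$, then $N^*\asymp\max\{N:V(N)\ge N\}$.

(b) If $\delta=1$, let $N_{\rm lin}=\max\{N:V(\sqrt N)\ge N\}$. Then
$$\tfrac13N_{\rm lin}\le N^*\le10\,N_{\rm lin}^{5/4}.$$
For monotone schedules, $N^*\le10\,N_{\rm lin}$.

**Remark 3.** Under bounded variance alone, capped linear scaling gives the right count. With smooth individual losses, it gives the value of the *worst* ordering, and sorting produces such an ordering. For $k_t=1$, part (b) recovers the optimal rate $T^{-2/3}$ of [5, 1].

The next result shows that the exponent $5/4$ is attained. It also compares with methods of the following kind. A method has *$h$ preset mini-batch sizes* if it processes a predetermined sequence of mini-batches with at most $h$ distinct sizes. Each mini-batch is chosen at once and accumulated over its own run of consecutive rounds. The sizes may be tuned to the schedule. Fixed mini-batch SGD, STORM and SPIDER have $h\le2$.

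**Corollary 4 (Order matters).** Let $\delta=1$. Let $k_t$ be the square of the largest power of two dividing $t$, so that the schedule is $1,4,1,16,1,4,1,64,\dots$.

(a) The minimax error is $\asymp1/T$.

(b) If the same $T$ sizes are sorted in either direction, the minimax error is $\asymp T^{-4/5}$.

(c) On the unsorted schedule, every method with $h$ preset mini-batch sizes has worst-case error $\gtrsim T^{-1+1/(4h+5)}$.

Both corollaries are proved in Appendix C.

## 6. Conclusion and Future Work

We have determined the value of every resource schedule for smooth non-convex training, and given one online algorithm that attains it. Lin et al. identified the delayed effect of momentum noise as the main difficulty of elastic training. Our results show that the same memory can be exploited, since it lets well-placed large rounds support many small ones.

The results concern worst cases in unrestricted dimension. The algorithm needs the four constants of Assumption 1. Our numerical constants are large, and we report no experiments. Natural next steps are a parameter-free version and an extension to asynchronous workers with unknown speeds.

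# Appendix

We repeatedly use the *greedy cut at level $b$*. It scans a run of rounds and closes an interval as soon as its total number of evaluations exceeds $b$. Every resulting interval has $B(J)\le b$, and all except possibly the last have total greater than $b$.

## A. The Upper Bound

### A.1. Noise across Scales

**Lemma 5.** Let $(\xi_i)_{i\in\mathbb Z}$ be a sequence in a Hilbert space that is constant for $i\le0$ and constant for $i\ge M$. Then
$$\sum_{D=1,2,4,\dots}\frac1{D^2}\sum_i\|(R_D\xi)_i\|^2\le4096\sum_i\|\xi_{i+1}-\xi_i\|^2 .$$

*Proof.* Define slopes and their differences by
$$\mu_{D,m}=\frac{\xi_{(m+1)D}-\xi_{mD}}D,\qquad \gamma_{D,m}=\mu_{D,m}-\mu_{D,m-1}.$$
Set
$$e_D^2=D\sum_m\|\gamma_{D,m}\|^2,\qquad d_D^2=D\sum_m\|\mu_{D,m}-\mu_{2D,\lfloor m/2\rfloor}\|^2 .$$

Each slope at scale $2D$ is the mean of two slopes at scale $D$. Hence
$$d_D^2=D\sum_m\|\mu_{D,m}\|^2-2D\sum_m\|\mu_{2D,m}\|^2.$$
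This telescopes, so $\sum_Dd_D^2\le\sum_i\|\xi_{i+1}-\xi_i\|^2$.

Write $\gamma_{D,m}$ as the difference of two consecutive terms appearing in $d_D$, plus $\mu_{2D,\lfloor m/2\rfloor}-\mu_{2D,\lfloor(m-1)/2\rfloor}$. The last expression is $\gamma_{2D,m/2}$ for even $m$ and zero for odd $m$. Therefore $e_D\le2d_D+e_{2D}/\sqrt2$.

The sum $\sum_De_D^2$ is finite, because $e_D^2=O(1/D)$ for $D\ge M$. The triangle inequality in $\ell^2$ now gives
$$\sum_De_D^2\le\Big(\frac2{1-2^{-1/2}}\Big)^2\sum_Dd_D^2\le47\sum_i\|\xi_{i+1}-\xi_i\|^2. \tag{3}$$

Fix $D$ and $i$. Write $a=a_D(i)=(m+1)D$ and $\theta=(i-a)/D\in[0,2)$. The index $a_{2D}(i)$ equals $a-D$ or $a-2D$. In these two cases, respectively, substitution gives
$$\frac{(R_D\xi)_i}D=(1+\theta)\big(\gamma_{D,m}+\tfrac12\gamma_{D,m-1}\big),$$
$$\frac{(R_D\xi)_i}D=(1+\theta)\gamma_{D,m}+(2+\theta)\big(\gamma_{D,m-1}+\tfrac12\gamma_{D,m-2}\big).$$
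The squared coefficients sum to at most $9+16+4=29$. Each $m$ corresponds to $D$ values of $i$, and each $\gamma$ occurs for at most three values of $m$. By Cauchy–Schwarz,
$$\sum_i\|(R_D\xi)_i\|^2\le87D^2e_D^2.$$
Combine this with (3), using $87\cdot47\le4096$. ∎

### A.2. Convergence of One Stage

**Lemma 6.** In the stage of length $M$,
$$\frac1M\sum_{i<M}\mathbb E\|\nabla L(w_i)\|^2\le\frac{281\,C\Delta}M.$$

*Proof.* Regard $\xi_i=\xi(w_i,\cdot)$ as an element of the Hilbert space with squared norm $\mathbb E_x\|\cdot\|^2$. Extend the sequence constantly outside $[0,M]$.

By (2), the error $u_i-\nabla L(w_i)$ is a sum of errors of distinct tasks. Each is a sample mean of $(R_D\xi)_i(x)$ or $(P_q\xi)_i(x)$.

Order the tasks with the start-up task first and the others by the last element of their blocks. The task of $[a,a+D)$ uses iterates up to $w_a$. These depend only on the start-up task and on tasks whose blocks end before $a$. Hence the task errors are martingale differences in this order, and their variances add.

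Since $\|(P_q\xi)_i\|\le5\sigma$, we get
$$\mathbb E\|u_i-\nabla L(w_i)\|^2\le\frac{25\sigma^2}n+\sum_{D<q}\frac{\mathbb E\|(R_D\xi)_i\|^2}{\beta D^2}.$$
The last sum is empty if $\delta=\infty$. Otherwise $\|\xi_{i+1}-\xi_i\|\le\delta\eta\|u_i\|$. Using Lemma 5, $M\sigma^2/n\le C\Delta$ and $4096\,C^2\eta^2=1/4$, we obtain
$$\sum_{i<M}\mathbb E\|u_i-\nabla L(w_i)\|^2\le25\,C\Delta+\frac14\sum_{i<M}\mathbb E\|u_i\|^2. \tag{4}$$

Smoothness gives
$$L(w_{i+1})\le L(w_i)-\frac\eta2\Big(\|\nabla L(w_i)\|^2+(1-C\eta)\|u_i\|^2-\|u_i-\nabla L(w_i)\|^2\Big).$$
Sum over $i$, take expectations and insert (4). Since $1-C\eta\ge1/4$,
$$\sum_{i<M}\mathbb E\|\nabla L(w_i)\|^2\le2\Delta/\eta+25\,C\Delta=281\,C\Delta .\qquad∎$$

### A.3. Progress under an Arbitrary Schedule

**Lemma 7.** Let $Q$ be a power of two with $128\,Q\le N^*$. After round $T$, Algorithm 1 has performed all steps in $[0,Q)$.

*Proof.* Suppose not. With $N=N^*$, we construct a partition showing $W_N<N$, which contradicts (1).

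*The work in a block.* Let $\bar n=1+\lfloor\nu N\rfloor$, and let $\bar q\in\{1,2,4,\dots\}$ be minimal with $\beta\bar q^2\ge\bar n$. Consider a task, other than a start-up task, whose block lies in $[0,Q)$ and has length $D$. Then $D\le\bar q$, and the task uses at most $\min\{\bar n,\lceil\beta D^2\rceil\}$ examples. Define
$$\Lambda(\ell)=5\sum_{D\le\min\{\ell,\bar q\}}\frac\ell D\min\{\bar n,\lceil\beta D^2\rceil\}.$$
Inside a block $I\subseteq[0,Q)$ of length $\ell$, these tasks need at most $\frac45\Lambda(\ell)$ evaluations.

Start-up tasks lie inside $I$ only if $0\in I$. They then need at most
$$1+\log_2\ell+2\nu\ell\le\ell+\nu N\le\tfrac15\Lambda(\ell)+\nu N$$
further evaluations.

*The cost of this work.* We claim that a run of rounds with at most $\Lambda(\ell)$ evaluations has an admissible partition of total cost at most $122\,\ell$.

The greedy cut at level $\nu N$ yields $p\le1+\Lambda(\ell)/\bar n$ admissible intervals. By Cauchy–Schwarz, their total cost is at most $p+\sqrt{p\Lambda(\ell)/\beta}$. Put $D_0=\min\{\ell,\bar q\}$, and note that $\Lambda(\ell)\le10\,\ell\,(1+\beta D_0)$. There are three cases.

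- If $\bar q=1$, then $\beta\ge\bar n$ and $\Lambda(\ell)\le5\ell\bar n$. So $p\le6\ell$, and each interval costs at most $2$.
- If $\bar q\ge2$ and $\beta D_0\le1$, the run has at most $20\,\ell$ rounds. Use single rounds as the intervals.
- Otherwise $\Lambda(\ell)\le20\beta D_0\ell$ and $\beta D_0^2\le\beta\bar q^2<4\bar n$. So $p\le81\,\ell/D_0$, and the cost is at most $(81+\sqrt{1620})\,\ell\le122\,\ell$.

This proves the claim.

*The partition.* Work backward from $t=T$. If round $t$ performs a step, make it an interval by itself and continue with $t-1$.

Otherwise, let $s<Q$ be the counter in round $t$. Some block $I=\{a,\dots,s\}$ has a task that is still unfinished after round $t$. Let $t'$ be the first round that begins with counter $a$.

Throughout rounds $t',\dots,t$, the task of $I$ is available and unfinished. By the priority rule, every evaluation of these rounds is used on a task whose block lies inside $I$.

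If $a>0$, the claim partitions these rounds at cost at most $122|I|$. If $a=0$, then $t'=1$. In that case we first remove the initial interval of the greedy cut at level $\nu N$, which (1) charges only $1$. The remaining rounds contain at most $\Lambda(|I|)$ evaluations, and the claim applies to them. In both cases, continue with round $t'-1$.

Every block found later in this procedure ends before $a$, so the blocks are disjoint subsets of $[0,Q)$. Also, fewer than $Q$ rounds perform a step. Hence
$$W_N\le1+Q+122\,Q<128\,Q\le N.\qquad∎$$

*Proof of Theorem 2(a).* Suppose $N^*\ge256$, and take the largest $Q$ allowed in Lemma 7. The stage of length $Q/2>N^*/512$ is then complete. The last completed stage is determined by the schedule alone, so Lemma 6 bounds the error by $281\cdot512\,C\Delta/N^*$.

If $N^*<256$, the same bound follows from Lemma 6, or from $\|\nabla L(w_0)\|^2\le2C\Delta$ when no stage is complete. ∎

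## B. The Lower Bound

We build a chain with one link for each interval of an optimal partition. A link is wide enough that the next link stays hidden until its interval is over. Its length is determined by the costs of nearby intervals.

### B.1. Widths and Lengths

Let $N=N^*+1$, so that $W_N<N$. Let $J_1,\dots,J_r$ attain $W_N$, and put
$$B_j=B(J_j),\qquad n=1+\lfloor\nu N\rfloor,\qquad \beta_0=\min\{\beta,n\}.$$
Admissibility gives $B_j\le n-1$.

The widths are $m_j=4B_j+1$ for $j\le r$, and $m_{r+1}=1$. Put $\kappa_1=\kappa_{r+1}=1$ and $\kappa_j=1+\sqrt{B_j/\beta_0}$ for $2\le j\le r$. For the latter indices $\kappa_j\le2\operatorname{cost}(J_j)$, so $\sum_j\kappa_j\le2W_N\le2N$.

The lengths are $s_j=\max_i2^{-|i-j|}\kappa_i$, and we write $S=\max_js_j$. Then
$$s_j\ge1,\qquad \tfrac12\le\frac{s_{j+1}}{s_j}\le2,\qquad \sum_js_j\le6N,\qquad \beta_0S^2\le4n. \tag{5}$$
Moreover,
$$m_j\le5\beta_0s_j^2\qquad\text{whenever } j\ge2\text{ and }m_j>1. \tag{6}$$

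### B.2. The Mean Loss

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Define
$$\Phi(y)=\int_{-\infty}^y\big(1-\Gamma(|t|/2)\big)\,dt,\qquad \Psi(y)=\int_y^\infty\Gamma(-t)\,dt .$$
Both have bounded first and second derivatives. They also satisfy:

- $0\le\Phi\le4$, and $\Phi'=1$ on $[-1,1]$;
- $\Psi\ge0$, and $\Psi=0$ on $[-\frac12,\infty)$;
- $\Phi'-\Psi'\ge1$ on $(-\infty,1]$.

The variable $z$ has coordinates $z_{j,i}$ for $j\le r+1$ and $i\le m_j$. Write
$$y_{j,i}=\frac{\sqrt{m_j}}{s_j}z_{j,i},\qquad \langle f\rangle_j=\frac1{m_j}\sum_if(y_{j,i}).$$
For $f\in\{\Gamma,\Phi,\Psi\}$, differentiation in $z$ gives
$$\|\nabla\langle f\rangle_j\|\lesssim1/s_j,\qquad\|\nabla^2\langle f\rangle_j\|\lesssim1/s_j^2. \tag{7}$$

Let $p_j=\langle\Gamma\rangle_j$ measure the progress in link $j$. Define gates $g_1=1$ and $g_j=\Gamma(2p_{j-1})$, and set
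$$F(z)=\sum_{j=1}^{r+1}s_j\big(\langle\Psi\rangle_j-g_j\langle\Phi\rangle_j\big).$$
The $j$-th term involves only links $j-1$ and $j$. By (5) and (7), its Hessian has norm $\lesssim1$. Hence $\|\nabla^2F\|\lesssim1$. Also $F(0)\le0$ and $F\ge-24N$.

**Lemma 8.** If $p_{r+1}=0$ at $z$, there is a unit vector $e$ with $e^\top\nabla F(z)\le-1/\sqrt2$ and $e^\top z\le S$.

*Proof.* Let $j$ be the first index with $p_j<1/2$. Then $g_j=1$, and the set $E=\{i:y_{j,i}<1\}$ has at least $m_j/2$ elements.

The next gate, if there is one, is nondecreasing in $z_{j,i}$, and $\Phi\ge0$. So for $i\in E$,
$$\frac{\partial F}{\partial z_{j,i}}\le\frac{(\Psi'-\Phi')(y_{j,i})}{\sqrt{m_j}}\le-\frac1{\sqrt{m_j}},\qquad z_{j,i}\le\frac{s_j}{\sqrt{m_j}}.$$
Take $e$ to be the normalized indicator of these coordinates. ∎

### B.3. The Individual Losses

Let $X=\prod_j\{1,\dots,m_j\}$. The entries $x_j$ of a uniform example are independent. For $j\ge2$, define
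$$f_j(z,x)=s_jg_j\big(\Phi(y_{j,x_j})-\langle\Phi\rangle_j\big),\qquad \tau_j=\sum_{i\ge j}s_i^2p_i,\qquad \chi_j=1-\Gamma\Big(\frac{\tau_j}{2S^2}\Big).$$
The individual losses are
$$l_0(z,x)=F(z)-s_1\Big(y_{1,x_1}-\frac1{m_1}\sum_iy_{1,i}\Big)-\sum_{j\ge2}\chi_jf_j(z,x).$$
Then $\mathbb E_xl_0=F$. The noise of the first link is linear, which is why (1) charges only $1$ for the first interval. The cutoffs $\chi_j$ limit the total noise of the other links.

**Lemma 9.** For all $z$ and all unit vectors $v$,
$$\mathbb E_x\|\nabla(l_0-F)\|^2\lesssim n-1,\qquad \mathbb E_x\|\nabla^2(l_0-F)\,v\|^2\lesssim\beta_0 .$$

*Proof.* If $n=1$, all widths equal $1$ and $l_0=F$. Assume $n\ge2$.

The noise terms of different links, and their derivatives, are independent and centered. Their second moments therefore add. The first link contributes $m_1-1\le4(n-1)$ to the first quantity and nothing to the second.

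For $j\ge2$, the term $\chi_jf_j$ vanishes near $z$ unless $j$ belongs to
$$A=\{j\ge2:\ m_j>1,\ p_{j-1}\ge\tfrac14,\ \tau_j\le2S^2\}.$$
Assume that $A$ is nonempty, and let $j_0=\min A$. Every other $j\in A$ has $s_j^2\le16s_{j-1}^2p_{j-1}$ and $j-1\ge j_0$. Hence
$$\sum_{j\in A}s_j^2\le S^2+16\tau_{j_0}\le33S^2.$$
By (5) and (6),
$$\sum_{j\in A}m_j\lesssim\beta_0S^2\lesssim n. \tag{8}$$

The function $\tau_j$ is nonnegative, and its Hessian is diagonal with norm $\lesssim1$. So $\|\nabla\tau_j\|^2\lesssim\tau_j$. It follows that $\|\nabla\chi_j\|\lesssim1/S$ and $\|\nabla^2\chi_j\|\lesssim1/S^2$.

Let $v_j$ be the part of $v$ in link $j$. Direct differentiation gives
$$\|\nabla\Phi(y_{j,x_j})\|^2\le\frac{m_j}{s_j^2},\qquad \mathbb E_x\|\nabla^2\Phi(y_{j,x_j})\,v\|^2\lesssim\frac{m_j}{s_j^4}\|v_j\|^2 .$$
Together with (5), (7) and the product rule, this yields
$$|f_j|\lesssim s_j,\qquad\|\nabla f_j\|^2\lesssim m_j,\qquad \mathbb E_x\|\nabla^2f_j\,v\|^2\lesssim\frac{m_j}{s_j^2}\big(\|v_{j-1}\|^2+\|v_j\|^2\big).$$
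Since $s_j\le S$, a second use of the product rule gives $\|\nabla(\chi_jf_j)\|^2\lesssim m_j$ and
$$\mathbb E_x\|\nabla^2(\chi_jf_j)\,v\|^2\lesssim\frac{m_j}{s_j^2}\big(\|v_{j-1}\|^2+\|v_j\|^2\big)+\frac{m_j}{S^2}.$$
Sum over $j\in A$ and apply (6) and (8). ∎

**Lemma 10.** Fix $j\le r$ and $x\in X$. Let $H$ consist of all coordinates in links after $j$, and all but at most $B_j$ coordinates of link $j$. On the region where $|y|<1/2$ for every coordinate in $H$, the function $l_0(\cdot,x)$ does not depend on the coordinates in $H\setminus\{(j,x_j)\}$.

*Proof.* On this region, none of $p_i$, $g_i$, $\chi_i$ or $\langle\Psi\rangle_i$ depends on the coordinates in $H$. We have $p_j\le B_j/m_j<1/4$ and $p_i=0$ for $i>j$. Hence $g_i=0$ for $i>j$.

Only the remaining terms of link $j$ need to be checked. If $j\ge2$, then $\tau_j\le S^2$ and $\chi_j=1$, so these terms combine to $-s_jg_j\Phi(y_{j,x_j})$. If $j=1$, they combine to
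$$-s_1y_{1,x_1}-\frac{s_1}{m_1}\sum_i\big(\Phi(y_{1,i})-y_{1,i}\big),$$
and $\Phi(y)-y$ is constant on $[-1,1]$. ∎

### B.4. Proof of Theorem 2(b)

**Embedding.** Let $G=\sup_{z,x}\|\nabla l_0(z,x)\|$, which is finite. Put $\lambda=1/(5S)$, and choose
$$R\ge\max\{(G+1)/\lambda,\ G/\sqrt{\beta_0}\}.$$
Define $\rho(0)=0$ and
$$\rho(w)=R\big(\Phi(\|w\|/R)-\Phi(0)\big)\frac w{\|w\|}.$$
This map is the identity for $\|w\|\le R$, and $\|\rho\|\le2R$. In every dimension, its Jacobian has norm at most $1$ and its second derivative has norm $\lesssim1/R$.

Let $m=\sum_jm_j$. For $U\in\mathbb R^{d\times m}$ with orthonormal columns, set
$$l_U(w,x)=l_0(U^\top\rho(w),x)+\tfrac\lambda2\|w\|^2,\qquad L_U=\mathbb E_xl_U.$$
In the chain rule for Hessians, the second derivative of $\rho$ contributes a term of norm $\lesssim G/R\le\min\{1,\sqrt{\beta_0}\}$. By Section B.2 and Lemma 9, there is a universal $c\ge1$ such that $l_U$ satisfies Assumption 1 with
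$$(C,\ \Delta,\ \sigma^2,\ \delta^2)\quad\text{replaced by}\quad(c,\ cN,\ c\nu N,\ c\beta_0). \tag{9}$$

Suppose that $p_{r+1}=0$ at $z=U^\top\rho(w)$. If $\|w\|>R$, then $\|\nabla L_U(w)\|\ge\lambda R-G\ge1$. Otherwise $\nabla L_U(w)=U\nabla F(z)+\lambda w$, and Lemma 8 gives
$$(Ue)^\top\nabla L_U(w)\le-1/\sqrt2+\lambda S<-1/2 .$$
In both cases,
$$\|\nabla L_U(w)\|\ge1/2. \tag{10}$$

**Hiding the chain.** Draw $U$ uniformly at random. We run the algorithm against a modified oracle that reveals columns of $U$ gradually.

In a round of $J_j$, the oracle answers a query $(w,x)$ with the value and gradient of $l_{\tilde U}(\cdot,x)$ at $w$. Here $\tilde U$ keeps column $(j,x_j)$ and all previously revealed columns, and has zeros elsewhere. After the round, the columns $(j,x_j)$ of its queries are revealed. After the last round of $J_j$, all columns of link $j$ are revealed.

At the start of any round of $J_j$, at most $B_j$ columns of link $j$ have been revealed, and none of a later link. The hidden columns thus form a set $H$ as in Lemma 10. The column of link $r+1$ is still hidden when $\hat w$ is output.

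Condition on the random bits of the algorithm and on the columns revealed so far. These determine the next queries and the indices of the columns revealed next. By induction, each hidden column $u$ is uniform on the unit sphere orthogonal to the revealed columns. So for each query point $w$, and for the output,
$$\mathbb E\,(u^\top\rho(w))^2\le\frac{4R^2}{d-m}.$$

The numbers $R$, $m$ and $\sum_tk_t$ do not depend on $d$. For large $d$, Markov's inequality and a union bound give an event of probability at least $1/2$ on which, at every query and at the output, all coordinates hidden at that time satisfy $|y|<1/2$.

On this event, Lemma 10 shows that the modified answers are the true answers of $l_U$. The true run therefore has the same output, and this output satisfies (10). Hence some fixed $U$ has
$$\mathbb E\|\nabla L_U(\hat w)\|^2\ge1/8.$$

**Scaling.** Finally, set
$$l(w,x)=\frac\Delta{cN}\,l_U\Big(\sqrt{\frac{CN}\Delta}\,w,\ x\Big).$$
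An algorithm for $l$ induces one for $l_U$, and we choose $U$ for the induced algorithm. The scaling multiplies Hessians by $C/c$ and squared gradients by $C\Delta/(c^2N)$. By (9), $l$ satisfies Assumption 1 with the given $C,\Delta,\sigma,\delta$. Its error is at least
$$\frac{C\Delta}{8c^2N}\ge\frac{C\Delta}{16c^2N^*}.\qquad∎$$

## C. Proofs of the Corollaries

Here $\nu=1$. The function $V$ is nonincreasing, and the greedy cut at level $b$ has at most $1+V(b)$ intervals.

*Proof of Corollary 3.* (a) Every interval costs $1$, and an admissible interval contributes at most $2$ to $V(N)$. Hence
$$V(N)/2\le W_N\le1+V(N).$$
With $N_0=\max\{N:V(N)\ge N\}$, monotonicity gives $\lfloor N_0/2\rfloor\le N^*\le N_0+1$.

(b) An admissible interval contributes at most $1+B(J)/\sqrt N$ to $V(\sqrt N)$. This is at most $\operatorname{cost}(J)$, and also at most $1+\sqrt N$. Therefore $W_N\ge V(\sqrt N)-\sqrt N$. Taking $N=\lfloor N_{\rm lin}/2\rfloor$ proves the lower bound when $N_{\rm lin}\ge2$. The remaining case is trivial.

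For the upper bounds, let $M=N_{\rm lin}+1$, so that $V(\sqrt M)<M$. For $N\ge M$, the greedy cut at level $\sqrt M$ gives
$$W_N\le(1+M)(1+M^{1/4})\le4M^{5/4}.$$
Thus $N^*\le4M^{5/4}\le10N_{\rm lin}^{5/4}$.

Now let the schedule be monotone. Fewer than $M$ rounds have $k_t\ge\sqrt M$, and we make each its own interval. The other rounds form one run with fewer than $M^{3/2}$ evaluations. Its greedy cut at level $M$ costs at most $(1+\sqrt M)^2\le4M$. So $W_N\le5M$ for $N\ge M$, and $N^*\le10N_{\rm lin}$. ∎

*Proof of Corollary 4.* (a) Let $J$ have $\ell\ge2$ rounds. Its first $\ell-1$ rounds include a multiple of some power of two that is at least $\ell/2$. Hence $\sqrt{B(J)}\ge\ell/2$.

So every interval costs at least half its length, and an admissible interval has at most $2\sqrt N$ rounds. It follows that $W_N\ge T/2-\sqrt N$, and therefore $\lfloor T/4\rfloor\le N^*\le T$. Apply Theorem 2.

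(b) For $b\ge1$,
$$V(b)\le\sum_{i\ge0}\frac T{2^i}\min\Big\{1,\frac{4^i}b\Big\}\le\frac{4T}{\sqrt b}. \tag{11}$$
Thus $N_{\rm lin}\le(4T)^{4/5}$. Part (a) and Corollary 3(b) give $N_{\rm lin}\gtrsim T^{4/5}$. Sorting preserves $N_{\rm lin}$, and a sorted schedule has $N^*\asymp N_{\rm lin}$.

(c) Such a method is an algorithm for a second schedule, whose rounds are its mini-batches. The function $\min\{1,\cdot/b\}$ is nondecreasing and subadditive, so the second schedule also satisfies (11). Let $N\le T$ be its effective number of steps.

One of the $h+1$ ranges $(N^{i/(h+1)},N^{(i+1)/(h+1)}]$, for $0\le i\le h$, contains none of the $h$ sizes. Call it $(b_-,b_+]$. The greedy cut at level $b_+$ is admissible and has $p\le5T/\sqrt{b_+}$ intervals.

Every mini-batch counted in some $B(J)$ has size at most $b_+$, and hence at most $b_-$. By (11), $\sum_JB(J)\le4T\sqrt{b_-}$. Cauchy–Schwarz gives
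$$N\le W_N\le p+\sqrt{4pT\sqrt{b_-}}\le10\,T\,(b_-/b_+)^{1/4}=10\,T\,N^{-1/(4h+4)}.$$
Therefore $N\le(10T)^{1-1/(4h+5)}$. Apply Theorem 2(b) to the second schedule. ∎
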